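# A Dichotomy for Consistency Checking and Querying in Probabilistic Databases under Functional and Disjoint Order Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flesca, Furfaro and Parisi interpret a probabilistic database as the set of all distributions that respect its tuple probabilities and its integrity constraints. We classify the data complexity of this framework for every set of functional dependencies and ascending lexicographic order dependencies whose two sides are disjoint apart from a common prefix. A decidable condition on the dependencies separates two cases. If it holds, consistency checking and the evaluation of projection-free conjunctive queries take polynomial time. If it fails, consistency checking is NP-complete and, for a projection-free query with two atoms, the membership problem is coNP-complete and computing the probability ranges is $FP^{NP}$-complete. The last result settles the complexity of query answering, which those authors left open, and disproves their conjecture that the problem is not $FP^{NP}$-hard.

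## 1. Introduction

A probabilistic database (PDB) often records the probability of each tuple and nothing about correlations. Flesca, Furfaro and Parisi [3] proposed to let integrity constraints restrict the correlations. A distribution over possible worlds is a *model* if it has the recorded marginals and is supported on worlds satisfying the constraints. The database is consistent if it has a model, and a query answer carries the range of its probabilities over all models.

Their analysis leaves two gaps. First, it does not determine which sets of constraints are tractable, even for functional dependencies (FDs). One FD per relation is tractable [3, Theorems 9 and 14], and one particular pair of FDs is hard [3, Theorem 7]. Second, query answering is only shown to be in $FP^{NP}$ and $FP^{NP[\log n]}$-hard [3, Theorem 12], and is conjectured to be complete for neither class.

We close the second gap. We close the first for all FDs, combined with a large class of dependencies that compare values by order.

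### Motivating Example

Take the schema *Room(Hid, Id, Level, Price, View)* and four rules, each applying within one hotel *Hid*:

- $ic_1$: the price is a nondecreasing function of the comfort level;
- $ic_2$: the level determines the view;
- $ic_3$: the room number determines the level;
- $ic_4$: the level is a nondecreasing function of the room number.

**Case 1:** $\{ic_1,ic_2\}$. Consistency and the ranges of projection-free queries can be computed in polynomial time.

**Case 2:** $\{ic_1,ic_3\}$. Consistency is NP-complete, and computing the range of the probability that two given tuples coexist is $FP^{NP}$-complete.

**Case 3:** $\{ic_1,ic_4\}$. These rules imply those of Case 2, yet both problems are polynomial again.

### Main contribution

We call a set of dependencies *tame* if it satisfies two explicit conditions (Definition 2). For FDs and ascending order dependencies with disjoint sides (Definition 1), Theorem 1 establishes the following.

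1. *Consistency checking* is polynomial for tame sets and NP-complete for all others.
2. *Query evaluation* is polynomial for tame sets and projection-free queries. For every other set, one two-atom query has a coNP-complete decision version and an $FP^{NP}$-complete search version. This holds on consistent databases whose probabilities are multiples of $1/18$, so the hardness does not come from long numbers.

Section 6 extends the positive results to join-free constraints, to probability intervals, and to conflict hypergraphs of restricted shape.

## 2. Fundamental notions

### 2.1. Models and query answers

Attribute values are integers. A denial constraint forbids a conjunction of relational atoms and comparisons. A set of tuples is *consistent* if it satisfies the given set $\mathcal{IC}$ of denial constraints. Subsets of consistent sets are consistent. The minimal inconsistent sets are the edges of the *conflict hypergraph*.

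A PDB is a finite set $D$ of tuples with rational probabilities $p(t)$. A *model* is a distribution over the consistent subsets of $D$ under which each $t$ is present with probability $p(t)$.

Let $Q$ be a conjunctive query and $\vec a$ an answer of $Q$ on $D$. We write $p^{\min}(\vec a)$ and $p^{\max}(\vec a)$ for the least and greatest probability of $Q(\vec a)$ over all models. The query is *projection-free* if it has no quantified variables. The problems of [3] are:

- **CC**: decide whether a model exists;
- **MP**: given a consistent PDB, $\vec a$, $k_1$ and $k_2$, decide whether $\vec a$ is an answer with $k_1\le p^{\min}(\vec a)$ and $p^{\max}(\vec a)\le k_2$;
- **QA**: given a consistent PDB, list all answers with their ranges $[p^{\min},p^{\max}]$.

The schema, the constraints and the query are fixed throughout.

### 2.2. Known results

**Fact 1** ([3], using [12]). *For all denial constraints and conjunctive queries, CC is in NP, MP is in coNP, and QA is in $FP^{NP}$.*

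**Fact 2** ([6, Theorem 6.4.9 and Lemma 6.2.4]). *For rational polyhedra given with a bound on the encoding length of each defining inequality, exact linear optimization (including detection of emptiness) and exact separation reduce to each other in oracle-polynomial time. For 0/1 polytopes the bound is polynomial in the dimension.*

A *metric reduction* is a polynomial-time reduction between functions that makes one oracle call. Hardness for $FP^{NP}$ refers to these reductions.

**Fact 3** ([10]). *Computing the lexicographically greatest satisfying assignment of a Boolean formula, or $0$ if there is none, is $FP^{NP}$-complete. If $FP^{NP[\log n]}=FP^{NP}$, then P = NP.*

## 3. PDBs under order dependencies

Fix a relation with attribute set $U$, and let $k=|U|$. The *agree set* $ag(s,t)$ is the set of attributes on which the tuples $s$ and $t$ are equal.

**Definition 1 (Disjoint order dependency).** A *disjoint order dependency* (OD) has the form $W:\mathbf X\mapsto\mathbf Y$, where $W\subseteq U$ and $\mathbf X,\mathbf Y$ are attribute lists with no attribute in common. It requires, for all tuples $s,t$ that agree on $W$,
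$$s[\mathbf X]\le_{\rm lex}t[\mathbf X]\ \Longrightarrow\ s[\mathbf Y]\le_{\rm lex}t[\mathbf Y].$$

This is the dependency $W\mathbf X\mapsto W\mathbf Y$ of [14], and it is a conjunction of binary denial constraints. If $\mathbf X$ is empty, it is the FD $W\to\mathbf Y$. Thus ODs include all FDs.

Let $\Sigma$ be a set of ODs over $U$. Two tuples *conflict* if together they violate $\Sigma$, and are *compatible* otherwise.

A set $Z\subseteq U$ is *closed* if $W\cup\mathbf X\subseteq Z$ implies $\mathbf Y\subseteq Z$ for each OD of $\Sigma$. Intersections of closed sets are closed, and $cl(Z)$ denotes the least closed superset of $Z$.

For closed $Z$ we define a graph $\Gamma_Z$ on $U\setminus Z$. Each OD with $W\subseteq Z$ and $\mathbf Y\not\subseteq Z$ also has $\mathbf X\not\subseteq Z$. It contributes the edge joining the first attribute of $\mathbf X$ outside $Z$ to the first attribute of $\mathbf Y$ outside $Z$. Let $O(Z)$ be the set of non-isolated vertices of $\Gamma_Z$.

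The next lemma restates the description of violations as splits and swaps in [14].

**Lemma 1.**

*(a) Tuples $s,t$ are compatible iff $Z=ag(s,t)$ is closed and the two ends of each edge of $\Gamma_Z$ order $s,t$ in the same way.*

*(b) If $Z\subseteq Z'$ are closed, every edge of $\Gamma_Z$ with no end in $Z'$ is an edge of $\Gamma_{Z'}$.*

*Proof.* The pair can violate an OD only if $W\subseteq Z$ and $\mathbf Y\not\subseteq Z$. It then does so exactly when $\mathbf X\subseteq Z$ or the first differences in $\mathbf X$ and $\mathbf Y$ have opposite signs. This gives (a). For (b), the ends of the edge are still the first attributes of their lists outside $Z'$. ∎

Call an attribute set $X$ *critical* if it is not closed, or is closed with $O(X)\ne\emptyset$. By Lemma 1, tuples with a non-critical agree set are compatible. Let $\mathcal M(Z)$ be the family of minimal critical supersets of $Z$.

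**Definition 2 (Tameness).** $\Sigma$ is *tame* if every closed set $Z$ satisfies both of the following.

- **(T1)** If $O$ is a connected component of $\Gamma_Z$ with at least one edge, then every $Y\supseteq Z$ disjoint from $O$ is closed and has $O(Y)=O$.
- **(T2)** If $O(Z)=\emptyset$, then $\mathcal M(Z)$ is empty, or its members share an attribute outside $Z$, or it consists of exactly two sets with the same closure.

A set of ODs over several relations is tame if the ODs of each relation form a tame set.

Taking $Y=Z$ in (T1) shows that $\Gamma_Z$ has at most one component with an edge. Tameness can be decided by inspecting the subsets of $U$.

**Example 1.** The set $\{A\to B,\ B\to A\}$ is tame. The set $\{A\to C,\ B\to C\}$ fails (T2) at $Z=\emptyset$, whereas the stronger set $\{\emptyset:A\mapsto C,\ \emptyset:B\mapsto C\}$ is tame. Cases 1 and 3 of the motivating example are tame. Case 2 fails (T1) with $Z=\{\mathit{Hid}\}$, $O=\{\mathit{Level},\mathit{Price}\}$ and $Y=\{\mathit{Hid},\mathit{Id}\}$. □

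**Theorem 1 (Dichotomy).** *Let $\mathcal{IC}$ be a fixed set of FDs and disjoint order dependencies.*

1. *If $\mathcal{IC}$ is tame, then CC is in PTIME, and so are MP and QA for every projection-free conjunctive query. The values $p^{\max}$ are computable in polynomial time for every conjunctive query.*
2. *Otherwise, let $R$ be a relation whose dependencies are not tame. Then CC is NP-complete. For the query $Q(\vec x,\vec y)=R(\vec x)\wedge R(\vec y)$, MP is coNP-complete and QA is $FP^{NP}$-complete. All three lower bounds hold when every probability is a multiple of $1/18$.*

The upper bounds in part 2 are Fact 1. Sections 4 and 5 prove the rest.

## 4. Consistency checking

### 4.1. Tractability of tame sets

The algorithm rests on a deterministic optimization problem.

**Proposition 1.** *For a fixed tame set of ODs, a maximum-weight consistent subset of a database with nonnegative rational weights can be found in polynomial time.*

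The proof is in Appendix A.1. Under (T2) we use the three simplification steps of Livshits, Kimelfeld and Roy [11]. Under (T1) we sweep along one attribute, and show that the tuples chosen so far can restrict the remaining ones in only polynomially many ways.

We pass from weights to probabilities by the ellipsoid method, as was done for probabilistic satisfiability in [5].

**Proposition 2.** *Fix denial constraints and a class of databases on which maximum-weight consistent subsets can be found in polynomial time for all nonnegative rational weights. On this class, CC is in PTIME. Moreover, given an event $\mathcal E$ as a disjunction of conditions "all tuples of $T$ are present and all tuples of $F$ are absent", its maximum probability over all models is computable in polynomial time.*

*Proof.* Write $\chi_I$ for the incidence vector of a consistent set $I$. Let $P$ be the convex hull of all points $(\chi_I,0)$ and of the points $(\chi_I,1)$ with $I\in\mathcal E$.

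A convex combination representing $(p,y)$ gives a model with $\Pr(\mathcal E)\ge y$. Conversely, a model with $\Pr(\mathcal E)=y$ gives $(p,y)\in P$. Hence the slice $\{(x,y)\in P:x=p\}$ is nonempty iff a model exists, and its largest $y$ is the required maximum.

To optimize a linear function over $P$, it suffices to maximize arbitrary rational weights over the consistent sets that contain $T$ and avoid $F$. We do this for each listed condition and for $T=F=\emptyset$. No such set exists if $T$ is inconsistent or meets $F$. Otherwise, give each tuple of $T$ a weight exceeding the sum of all absolute weights. Give weight zero to the other tuples that lie in $F$ or have negative weight. Run the assumed algorithm and delete the zero-weight tuples from its output.

By Fact 2 we can separate over $P$, hence over the slice, and hence optimize over the slice. ∎

Propositions 1 and 2 show that CC is in PTIME for tame sets.

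### 4.2. Hardness of the remaining sets

**Proposition 3.** *Let $\Sigma$ be a set of ODs that is not tame. Given a simple graph $G$ of maximum degree at most three, one can construct in polynomial time a relation whose conflict graph is obtained from $G$ by replacing each edge with a path of odd length.*

The proof is in Appendix A.2. To apply it, call a graph with probabilities on its vertices a *probabilistic graph*. Its models are the distributions over independent sets that have these marginals.

**Lemma 2.** *Let $\Sigma$ be a set of ODs that is not tame. From a probabilistic graph $(G,p)$ one can construct in polynomial time a PDB whose tuples include one for each vertex of $G$, such that the restrictions of its models to these tuples are exactly the models of $(G,p)$. Every probability used has the form $p(v)$ or $1-p(v)$.*

*Proof.* Consider the following operation. Choose a vertex $v$ and attach a new path $v,\bar v,v'$, with $p(\bar v)=1-p(v)$ and $p(v')=p(v)$. Then move some of the old edges at $v$ to $v'$.

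If two adjacent vertices have probabilities summing to one, exactly one of them is present almost surely. So in a model of the new graph, $v'$ is present iff $v$ is, and $\bar v$ is present iff $v$ is not. Restriction is therefore a bijection between the models of the new graph and those of the old one.

Moving two edges from a vertex of degree at least four lowers its degree by one and creates vertices of degrees two and three. Repeating this makes the maximum degree at most three. Now apply Proposition 3. Moving a single edge replaces it by a path of length three, so the subdivision returned is also reached by our operation. This determines its probabilities. ∎

For NP-hardness we use the coloring argument behind [3, Theorem 7]. Given a graph, create a triangle $(v,1),(v,2),(v,3)$ for each vertex $v$. Join $(u,c)$ to $(v,c)$ for every edge $uv$ and color $c$, and give all vertices probability $1/3$.

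In a model, each triangle almost surely has exactly one present vertex, which yields a proper 3-coloring. Conversely, the uniform distribution on the three cyclic shifts of a proper 3-coloring is a model. By Lemma 2, CC is NP-hard for every set that is not tame.

## 5. Querying PDBs under constraints

We encode an optimum with many binary digits in one probability, using only multiples of $1/18$ as input probabilities. For a Boolean circuit $C$ with outputs $C_1,\dots,C_n$, let
$$\operatorname{val}(C)=\max_{\vec x}\sum_{i=1}^n2^{-i}C_i(\vec x).$$

Given a formula $\varphi$ and a set $F$ of its variables, call a distribution *admissible* if it is supported on satisfying assignments and makes each variable of $F$ true with probability $1/3$.

**Lemma 3.** *From $C$ one can construct in polynomial time a 3-CNF formula $\varphi$, a set $F$ and a variable $z$ such that admissible distributions exist and the maximum of $\Pr(z)$ over them is $\operatorname{val}(C)/3$.*

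*Proof.* Take the inputs $\vec x$ of $C$, a variable $z$, and new variables $F=\{g\}\cup\{a_i,b_i,b_i':1\le i\le n\}$. Let $b_{n+1}$ stand for *false*. Impose, for all $i$,
$$g\ \to\ (a_i\leftrightarrow\neg C_i(\vec x))\wedge(b_i\leftrightarrow b'_i),\tag{1}$$
$$\neg g\ \to\ \neg(b_i\wedge b_i')\wedge\big((b_i\vee b_i')\to(a_i\vee b_{i+1})\big),\tag{2}$$
and $z\leftrightarrow(\neg g\wedge b_1)$. Convert these conditions to 3-CNF by introducing a variable, outside $F$, for each gate.

*Upper bound.* In an admissible distribution, put $q_i=\Pr(g\wedge C_i(\vec x))$ and $y_i=\Pr(\neg g\wedge b_i)$. By (1) and the prescribed marginals,
$$\Pr(\neg g\wedge b_i')=y_i,\qquad \Pr(\neg g\wedge a_i)=\tfrac13-\Pr(g\wedge\neg C_i(\vec x))=q_i.$$
Hence (2) gives $2y_i\le q_i+y_{i+1}$, where $y_{n+1}=0$. It follows that
$$\Pr(z)=y_1\le\sum_i2^{-i}q_i\le \operatorname{val}(C)/3.$$

*Attainment.* Fix an optimal $\vec x$. Put $q_i=C_i(\vec x)/3$, $y_{n+1}=0$ and $y_i=(q_i+y_{i+1})/2$, so that $y_i\le1/3$. Draw a uniform point of $[0,1)$, and make each variable true on the set shown.

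| Variable | Set |
|---|---|
| $g$ | $[2/3,1)$ |
| $b_i$ | $[0,y_i)\cup[2/3+y_i,1)$ |
| $b_i'$ | $[y_i,2y_i)\cup[2/3+y_i,1)$ |
| $a_i$ | $[y_{i+1},y_{i+1}+q_i)\cup[2/3+q_i,1)$ |

Each set has measure $1/3$. Condition (1) holds because $q_i\in\{0,1/3\}$. Within $[0,2/3)$, the sets of $b_i$ and $b_i'$ partition $[0,2y_i)$, and so do those of $b_{i+1}$ and $a_i$. Thus (2) holds. The remaining variables are determined, and $\Pr(z)=y_1=\operatorname{val}(C)/3$. ∎

Lemma 3 leaves the marginals outside $F$ unspecified, which a PDB cannot do. We therefore enforce the formula on one sixth of the probability space and use the rest to absorb unused probability.

**Lemma 4.** *From $C$ one can construct in polynomial time a probabilistic graph that has a model, uses only multiples of $1/18$, and has vertices $s,z$ whose maximum probability of coexisting is $\operatorname{val}(C)/18$.*

*Proof.* Take $\varphi,F,z$ from Lemma 3. Create disjoint cliques, called *blocks*: one block $\{x,\bar x\}$ for each variable $x$, and one block for each clause, with a vertex for each literal occurrence. Join each occurrence to the vertex of the opposite literal. Add a vertex $s$. For each block $K$, add a vertex $d_K$ adjacent to $s$ and to all of $K$.

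For $x\in F$, set $p(x)=1/18$ and $p(\bar x)=1/9$. Give probability $1/6$ to $s$ and to every other block vertex. Set $p(d_K)=1-\sum_{v\in K}p(v)$.

We show that the distributions of assignments obtained by conditioning a model on $s$ are exactly the admissible ones. The lemma then follows from Lemma 3.

($\Rightarrow$) Each clique $K\cup\{d_K\}$ has total probability one, so exactly one of its vertices is present almost surely. When $s$ is present, no $d_K$ is. The variable blocks then define an assignment, and the clause blocks show that it satisfies $\varphi$. For the block $K$ of a variable $x\in F$ we have $p(s)+p(d_K)=1$. So the presence of $x$ forces that of $s$, and $\Pr(x\mid s)=1/3$.

($\Leftarrow$) Given an admissible distribution, choose one of six equally likely phases $0,\dots,5$.

In phase 0, draw an assignment and take $s$, the true literals, and the first true occurrence in each clause. Let $\pi(v)$ be the probability that phase 0 occurs and takes the block vertex $v$. Then $0\le p(v)-\pi(v)\le1/6$, and the difference is zero for literals of variables in $F$.

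Color positive literals 1, negative literals 2, and the $j$-th occurrence of each clause $2+j$. This properly colors the block vertices. In phase $c\ge1$, take each vertex $v$ of color $c$ independently with probability $6(p(v)-\pi(v))$. Then add $d_K$ for every block $K$ with no vertex taken.

All resulting sets are independent, and $s$ and the block vertices have the right marginals. So does $d_K$, since exactly one vertex of $K\cup\{d_K\}$ is always present. ∎

Now let the dependencies of $R$ be non-tame. Lemmas 2 and 4 turn $C$ into a consistent PDB, with probabilities that are multiples of $1/18$, in which the answer $(s,z)$ of $R(\vec x)\wedge R(\vec y)$ has
$$p^{\max}(s,z)=\operatorname{val}(C)/18.\tag{3}$$

### 5.1. Querying as a decision problem

Let $C$ have one output and take $k_1=k_2=0$. By (3), the MP instance is positive iff $C$ is unsatisfiable. Hence MP is coNP-hard.

### 5.2. Querying as a search problem

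Given a formula $\psi$ with $n$ variables, let $C$ output $\vec x$ if $\vec x$ satisfies $\psi$, and $0^n$ otherwise. By (3), the integer $18\cdot2^n\cdot p^{\max}(s,z)$, written in binary, is the assignment of Fact 3. Hence QA is $FP^{NP}$-hard. This completes part 2 of Theorem 1 and settles the question left open after [3, Theorem 12].

**Corollary 1.** *QA under denial constraints is $FP^{NP}$-complete in data complexity, already for the FDs $A\to C$, $B\to C$ and a projection-free query with two atoms. It is not in $FP^{NP[\log n]}$ unless P = NP.*

### 5.3. Tractability results

Let $\mathcal{IC}$ be tame. A fixed conjunctive query has polynomially many answers $\vec a$. The event $Q(\vec a)$ says that one of polynomially many tuple sets is present, so Propositions 1 and 2 compute $p^{\max}(\vec a)$.

If $Q$ is projection-free, there is just one such set $T$. The complementary event says that some $t\in T$ is absent, and its maximum probability is $1-p^{\min}(\vec a)$. Proposition 2 computes this too. This completes the proof of Theorem 1. ∎

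The restriction to projection-free queries cannot simply be dropped. With projection, MP can be coNP-hard even without constraints [3, Theorem 10].

## 6. Extensions

### 6.1. Join-free constraints

Part 1 of Theorem 1 remains true after adding any fixed set of join-free denial constraints, over any relations. In such a constraint the atoms share no variables and every comparison involves a constant. It is satisfied iff, for one of its atoms, no matching tuple is present. Try all choices of one atom per constraint, delete the matching tuples, apply Proposition 1, and keep the best result. Proposition 2 then applies.

### 6.2. Probability intervals

Part 1 also holds when each marginal is only required to lie in a given interval. In the proof of Proposition 2, replace the equations $x=p$ by the interval bounds.

### 6.3. Conflict hypergraphs of restricted shape

For arbitrary fixed denial constraints, known algorithms supply the hypothesis of Proposition 2 in two structural cases. The $\gamma$-acyclic hypertrees of [3] are balanced, so a minimum-weight transversal, whose complement is a maximum-weight consistent set, can be found by linear programming [4]. On hypergraphs of bounded treewidth, which include rings with edges of bounded size, standard dynamic programming applies.

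Thus projection-free QA is polynomial on both classes. Theorem 13 of [3] covers graphs whose components are trees or cliques.

## 7. Related work

*AI setting.* Georgakopoulos, Kavvadias and Papadimitriou [5] reduced probabilistic satisfiability to weighted optimization, and Proposition 2 adapts their method. Lukasiewicz [12] proved $FP^{NP}$-hardness of tight probabilistic entailment. As explained in [3], that result uses conditional rules that are part of the input, so it gives no such bound for fixed denial constraints. Kaski, Mannila and Mohapatra [9] recently proved that optimal bounds on the probability of a union of events are NP-hard to compute.

*DB setting.* Besides [3], the closest work is the dichotomy of Livshits, Kimelfeld and Roy [11] for optimal subset repairs under FDs. For FDs alone, their theorem and the ellipsoid method already imply the boundary between polynomial and NP-hard CC under Turing reductions. We claim no novelty for that boundary. Theorem 1 adds order dependencies and their interaction with FDs, and proves completeness of all three problems for every non-tame set, with probabilities from a fixed finite set.

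Szlichta et al. [14] gave the canonical form of order dependencies behind Lemma 1. Karegar et al. [8] compute a smallest set of deletions for a single canonical dependency through longest nondecreasing subsequences. Gilad, Imber and Kimelfeld [7] study consistency under FDs in a different model, with independent uncertain cells.

We also borrow two ideas from graph algorithms. The operation in Lemma 2 is a probabilistic form of Poljak's double subdivision [13] and Alekseev's vertex splitting [1]. Indexing a dynamic program by neighborhoods across a cut, as in Appendix A.1, is the idea underlying Boolean-width [2].

## 8. Conclusions and future work

For FDs and disjoint order dependencies, tameness decides the complexity of consistency checking and of projection-free querying together. Outside the tame case, query answering reaches its general upper bound $FP^{NP}$.

The classification does not cover all denial constraints. It leaves out constraints with constants or across relations, descending orders, and order dependencies with overlapping sides, such as $[A,B]\mapsto[B]$. Also, the degree of the polynomial in Proposition 1 grows rapidly with the number of attributes, and we have not tried to reduce it.

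## References

[1] V. E. Alekseev. The effect of local constraints on the complexity of determination of the graph independence number. In *Combinatorial-Algebraic Methods in Applied Mathematics*, Gorky University, 1982 (in Russian).

[2] B.-M. Bui-Xuan, J. A. Telle, M. Vatshelle. Boolean-width of graphs. *Theoret. Comput. Sci.* 412, 2011.

[3] S. Flesca, F. Furfaro, F. Parisi. Consistency checking and querying in probabilistic databases under integrity constraints. *J. Comput. Syst. Sci.* 80, 2014. Theorem numbers refer to arXiv:1303.3233.

[4] D. R. Fulkerson, A. J. Hoffman, R. Oppenheim. On balanced matrices. *Math. Programming Study* 1, 1974.

[5] G. Georgakopoulos, D. Kavvadias, C. H. Papadimitriou. Probabilistic satisfiability. *J. Complexity* 4, 1988.

[6] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] A. Gilad, A. Imber, B. Kimelfeld. The consistency of probabilistic databases with independent cells. ICDT 2023. arXiv:2212.12104.

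[8] R. Karegar, P. Godfrey, L. Golab, M. Kargar, D. Srivastava, J. Szlichta. Efficient discovery of approximate order dependencies. EDBT 2021. arXiv:2101.02174.

[9] P. Kaski, H. Mannila, C. K. Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.

[10] M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 1988.

[11] E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45, 2020. arXiv:1712.07705.

[12] T. Lukasiewicz. Probabilistic logic programming with conditional constraints. *ACM Trans. Comput. Logic* 2, 2001.

[13] S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae* 15, 1974.

[14] J. Szlichta, P. Godfrey, L. Golab, M. Kargar, D. Srivastava. Effective and complete discovery of order dependencies via set-based axiomatization. *PVLDB* 10, 2017. arXiv:1608.06169.

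## Appendix A. Proofs

### A.1. Proof of Proposition 1

Different relations can be treated separately, so fix one relation with a tame set $\Sigma$. A *box* is a product of intervals, one per attribute. Let $box(L)$ be the smallest box containing a nonempty finite set $L$ of tuples.

Suppose that $Z$ is closed and $O(Z)\neq\emptyset$. Choose an OD $W:\mathbf X\mapsto\mathbf Y$ that contributes an edge to $\Gamma_Z$, and call the end $B$ of this edge in $\mathbf Y$ a *pivot* of $Z$. The same OD contributes an edge at $B$ for every closed superset of $Z$ that omits $B$. Thus
$$B\in O(E)\quad\text{for every closed }E\supseteq Z\text{ with }B\notin E.\tag{4}$$

**Lemma 5.** *Let $\Sigma$ be tame and let $B$ be a pivot of $Z$. Let $L,H$ be finite sets of tuples whose union is constant on $Z$. Suppose that all $s\in L$ and $t\in H$ are compatible and satisfy $s[B]<t[B]$. Then $L\times H$ is a union of at most $4^k$ nonempty products $L'\times H'$ such that every tuple of $box(L')$ is compatible with every tuple of $box(H')$.*

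*Proof.* For a nonempty product $L'\times H'\subseteq L\times H$, let $E$ be the set of attributes constant on $L'\cup H'$. Let $P$ be the set of attributes on which all values in $L'$ are smaller than all values in $H'$. Then $Z\subseteq E$ and $B\in P$. The set $E$ is closed, being the intersection of the closed sets $ag(s,t)$ over $(s,t)\in L'\times H'$.

Suppose that $\Gamma_E$ has an edge $AC$ with $A\in P$ and $C\notin P$. Every pair $(s,t)\in L'\times H'$ has $s[C]\le t[C]$. Otherwise $AC$ would be an edge of $\Gamma_{ag(s,t)}$ whose ends order the pair oppositely, contrary to Lemma 1. As $C\notin P$, the largest $C$-value in $L'$ equals the smallest in $H'$. Call it $c$.

Split each of $L'$ and $H'$ according to whether the $C$-value equals $c$. This gives at most four nonempty products. In each of them $E$ and $P$ can only have grown, and $C$ has joined one of them. Starting from $L\times H$, after at most $k$ rounds we have at most $4^k$ products with no such edge.

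Consider one of these products. By (4), $B\in O(E)\cap P$. By (T1), $O(E)$ is connected in $\Gamma_E$, so $O(E)\subseteq P$. Take $s\in box(L')$ and $t\in box(H')$. Their agree set $Y$ contains $E$ and avoids $P$. By (T1), $Y$ is closed and $O(Y)=O(E)$. On all attributes of $O(Y)$, $s$ is smaller than $t$, so the two are compatible. ∎

We now show that, for every $Z\subseteq U$, an optimum can be computed in polynomial time on relations $r$ that are constant on $Z$. The proof is by downward induction on $|Z|$, and $Z=\emptyset$ gives the proposition. Each case makes polynomially many recursive calls on subsets of $r$, and the recursion depth is at most $k$.

**Case 1: $Z$ is not closed.** Compatible tuples of $r$ agree on $cl(Z)$. Group $r$ by its values on $cl(Z)$, solve each group, and return the best solution.

**Case 2: $Z$ is closed and $O(Z)=\emptyset$.** The agree set of any conflicting pair contains a member of $\mathcal M(Z)$. There are three possibilities by (T2).

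If $\mathcal M(Z)$ is empty, return $r$. This covers the base case $Z=U$.

If all members contain an attribute $A\notin Z$, tuples with different $A$-values are compatible. Solve each $A$-group and return the union.

Otherwise $\mathcal M(Z)=\{X,Y\}$ with a common closure $K\supsetneq Z$. Group $r$ by its $K$-values and solve each group. Tuples from different groups conflict if they agree on $X$ or on $Y$, since their agree set is then not closed. They are compatible if they agree on neither.

Form a bipartite multigraph whose vertices are the $X$-values and the $Y$-values. Each group is an edge, weighted by its optimum. A maximum-weight matching gives an optimum for $r$.

**Case 3: $Z$ is closed and $O(Z)\ne\emptyset$.** Let $B$ be a pivot and let $b_1<\dots<b_m$ be its values in $r$. Let $\mathcal S$ consist of the intersections of $r$ with unions of at most $2^{4^k}$ boxes whose endpoints occur in $r$. Since $k$ is fixed, $\mathcal S$ can be listed in polynomial time.

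A *plan* is a sequence $r=S_0\supseteq S_1\supseteq\dots\supseteq S_m$ in $\mathcal S$ such that all tuples of $S_i$ have $B$-value above $b_i$, for $i\ge1$. Put
$$r_i=\{t\in S_{i-1}: t[B]=b_i\text{ and }t\text{ is compatible with every tuple of }S_i\}.$$
The *value* of the plan is the sum of the optima of the sets $r_i$.

Each $r_i$ is constant on $Z\cup\{B\}$ and depends only on $i$, $S_{i-1}$ and $S_i$. A best plan is therefore a longest path in a layered graph of polynomial size, whose arc weights are computed recursively. We show that its value is the optimum of $r$.

Given a plan, choose a consistent subset of each $r_i$. Their union is consistent, because $r_j\subseteq S_{j-1}\subseteq S_i$ for $i<j$. So no plan has value above the optimum.

Conversely, let $I\subseteq r$ be consistent. Let $L_i$ be its tuples with $B$-value at most $b_i$. Let $S_i$ be the set of *all* tuples of $r$ that have $B$-value above $b_i$ and are compatible with all of $L_i$. These sets decrease, and the tuples of $I$ with $B$-value $b_i$ lie in $r_i$. It remains to prove that $S_i\in\mathcal S$.

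This is clear if $L_i$ or $S_i$ is empty. Otherwise apply Lemma 5 to $L_i\times S_i$. For $t\in S_i$, let $\beta(t)$ be the intersection of the boxes $box(H')$ over the products $L'\times H'$ with $t\in H'$. It is a box containing $t$, and at most $2^{4^k}$ different boxes arise in this way.

The sets $L'$ of those products cover $L_i$. Hence every tuple of $\beta(t)$ is compatible with all of $L_i$. It also has $B$-value above $b_i$. By the definition of $S_i$,
$$S_i=r\cap\bigcup_{t\in S_i}\beta(t)\in\mathcal S.$$
So some plan has value at least the weight of $I$. ∎

### A.2. Proof of Proposition 3

Number the vertices of $G$ by $1,\dots,n$ and its edges by $1,\dots,m$. In the first two cases we replace each edge $e=uv$ by the path
$$t_u,\ t_{u,e},\ t_{v,e},\ t_v.$$
We call $t_{u,e}$ and $t_{v,e}$ *partners*. The *star* of $v$ consists of its *center* $t_v$ and its *leaves* $t_{v,e}$. We must assign values so that the conflicts are exactly the partner pairs and the pairs formed by a center and one of its leaves.

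**Case 1: (T1) fails.** Let $Z,O,Y$ witness the failure. If $Y$ is closed, then $O\subsetneq O(Y)$ by Lemma 1(b), and we fix an edge $CC'$ of $\Gamma_Y$ with $C\notin O$. Give all tuples the value 0 on $Z$.

Fix $A\in O$. List the tuples star by star, with each center last in its star. On $O\setminus\{A\}$, give each tuple its position in this list. On $A$, use the list obtained by moving each center to the front of its star. Any two tuples now differ on all of $O$. The attributes of $O$ disagree about their order exactly when they are a center and one of its leaves.

On the attributes outside $Z\cup O$, give each tuple its position in a list where partners are consecutive. Then modify each partner pair. On $Y\setminus Z$, give both partners the smaller of their two values. If $Y$ is closed, exchange their $C$-values when necessary, so that $C$ and $C'$ order them oppositely.

Partners now have agree set $Y$ and conflict. Since partners occupied consecutive positions, no other comparison has changed. Any other pair has agree set $Z$ and is ordered in one way by all attributes outside $Z\cup O$. As $O$ is a component of $\Gamma_Z$, Lemma 1 shows that the pair conflicts exactly when it consists of a center and one of its leaves.

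**Case 2: (T2) fails at $Z$, and some $X,Y\in\mathcal M(Z)$ satisfy $X\not\subseteq cl(Y)$.** Define signs $\varepsilon_A$ and $\delta_A$, equal to $1$ with two exceptions. If $X$ is closed, set $\varepsilon_A=-1$ for one $A\in O(X)$. If $Y$ is closed, set $\delta_A=-1$ for one $A\in O(Y)$. Writing $[\cdot]$ for the 0/1 indicator, put
$$t_{v,e}[A]=[A\notin cl(Y)]\,ne+[A\notin X]\,\varepsilon_Av,$$
$$t_v[A]=\begin{cases}[A\notin X]\,\varepsilon_Av&\text{if }A\in Y,\\ \delta_A\,(n(m+1)+v)&\text{if }A\notin Y.\end{cases}$$

Vertex numbers differ by less than $n$, and the values of leaves have absolute value at most $n(m+1)$. The agree sets are therefore as follows.

| Pair | Agree set |
|---|---|
| partners | $X$ |
| a center and one of its leaves | $Y$ |
| two leaves of one star | $cl(Y)$ |
| any other two leaves | $X\cap cl(Y)$ |
| a center and a tuple of another star | $X\cap Y$ |

None of these sets is $U$, so the tuples are distinct.

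Pairs in the first two rows conflict. Either their agree set is not closed, or the attribute with the negative sign orders them oppositely to a neighbor in $\Gamma_X$ or $\Gamma_Y$, respectively.

Pairs in the third row have a closed agree set and the same difference on all other attributes, so they are compatible.

In the last two rows the agree set contains $Z$ and is a proper subset of $X$. It is non-critical by the minimality of $X$, so these pairs are compatible too.

**Case 3: (T2) fails at $Z$, and all members of $\mathcal M(Z)$ have the same closure.** Since $Z$ is not critical, a family with at most two members and a common closure would satisfy (T2). So there are three distinct members $X_0,X_1,X_2$. They are pairwise incomparable. None is closed, since a closed one would contain the others.

At each vertex of $G$, give the incident edge ends distinct colors from $\mathbb Z_3$. Replace an edge whose ends have colors $c,c'$ by a path with $\ell\in\{3,5,7\}$ edges, where $\ell-1\equiv c'-c\pmod 3$. Color these edges $c,c+1,\dots,c'$ in order. The resulting graph $G'$ is properly edge-colored and has no cycle of length below nine.

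Call a path *short* if it omits a color. Original vertices are at distance at least three, so every path with five edges has two consecutive subdivision vertices in its interior. The three edges at these two vertices have different colors. Hence short paths have at most four edges. Two vertices are joined by at most one short path, since two such paths would give a cycle of length at most eight.

We assign a tuple to each vertex of $G'$. On $X_0\cap X_1\cap X_2$ its value is 0. For any other attribute $A$, keep only the edges whose color $c$ satisfies $A\in X_c$, and let the value be the number of the component containing the vertex. All paths in this subgraph are short.

Thus two distinct vertices joined by a short path with color set $S$ have agree set $\bigcap_{c\in S}X_c$. Two vertices joined by no short path have agree set $X_0\cap X_1\cap X_2$. In particular, the tuples are distinct.

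Adjacent vertices have agree set $X_c$, which is not closed, so they conflict. For non-adjacent vertices, the agree set is an intersection of at least two of the $X_c$, because the coloring is proper. It contains $Z$ and is a proper subset of a member of $\mathcal M(Z)$. It is therefore non-critical, and the two tuples are compatible. The conflict graph is $G'$. ∎
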